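\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{htp}{lop}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\loss}{\operatorname{loss}}

\title{Optimal Learning Rates for Online Matching Problems\\ with Concave Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online matching with concave returns when $n$ keywords arrive in random order and each of $m$ bidders has average bid at least $\bar b$. Chen and Wang obtained a competitive ratio of $1-\epsilon$ once $n$ exceeds roughly $m^2/(\epsilon^3\bar b)$ times a factor that depends on the returns and on the smallest bid. We show that $n\ge 27m/(\epsilon^2\bar b)$ suffices for all concave returns, and that this is optimal up to an absolute constant. For the returns $x^p$ the convergence is faster, and we find its leading term exactly: for fixed $m$, $p$ and $\bar b$, the best ratio is $1-(1+o(1))\,p(1-p)(m-1)\ln n/(8n\bar b)$. Our algorithms re-solve the observed problem at each arrival, and need no Lipschitz or nondegeneracy assumption.
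\end{abstract}

\section{Introduction}\label{sec:intro}

An online algorithm must commit to decisions before it has seen all of its input. When the input comes in random order, the past is a sample of the future, and a long enough horizon lets the algorithm approach the offline optimum. A basic question is how long the horizon has to be.

In this paper we answer this question for online matching with concave returns, a problem introduced by \citet{DJ}. We use the language of advertising. There are $m$ bidders and $n$ keywords. When keyword $j$ arrives, its bids $b_{ij}\in[0,1]$ are revealed and it must be allocated at once. The offline problem is
\begin{equation}\label{offline}
\begin{array}{lll}
\text{maximize}_{x,u} & \sum_{i=1}^m M_i(u_i)\\
\text{s.t.} & u_i=\sum_{j=1}^n b_{ij}x_{ij}, & \forall i\\
& \sum_{i=1}^m x_{ij}\le 1, & \forall j\\
& x_{ij}\ge0, & \forall i,j.
\end{array}
\end{equation}
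Each $M_i$ is a known continuous, nondecreasing and concave function on $[0,\infty)$ with $M_i(0)=0$. We call $u_i$ the \emph{load} of bidder $i$, and write $\OPT$ for the optimal value. The choice $M_i(x)=\min\{x,B_i\}$ gives the Adwords problem with budgets.

We work in the \emph{random permutation model}: an adversary chooses the bids, the algorithm knows $n$, and the order of the keywords is uniformly random.

\begin{definition}[$c$-competitiveness]
An online algorithm is $c$-competitive on a class of instances if its final loads $U_i$ satisfy $\E\sum_iM_i(U_i)\ge c\,\OPT$ on every instance of the class. The expectation is over the order and the algorithm's coins.
\end{definition}

Our algorithms give each keyword to at most one bidder. Our lower bounds also apply to algorithms that split keywords.

Let $\bar b=\frac1n\min_i\sum_jb_{ij}$. Building on \citet{DH} and \citet{AWY}, \citet{CW} proved that a dynamic learning algorithm is $(1-\epsilon)$-competitive for differentiable returns if
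\begin{equation}\label{cw}
n\ge\Omega\left(\max\left\{\frac{\log(m/\epsilon)}{\epsilon\bar b^2},\ \frac{m^2\log(m^2n/\epsilon)\,F(M,\eta)}{\epsilon^3\bar b}\right\}\right).
\end{equation}
Here $\eta$ is the ratio of the smallest positive bid to the largest bid. The factor $F(M,\eta)$ equals $2\eta^{-(2-p)/(1-p)}$ for $M_i(x)=x^p$, and for some returns no finite value qualifies.

To state our results, let $L$ be the largest load that can be given to all bidders simultaneously:
\[
L=\max\{\min\nolimits_i u_i:\ (x,u)\text{ is feasible for (\ref{offline})}\}.
\]
Splitting every keyword equally shows that $L\ge n\bar b/m$. Our first result covers all concave returns.

\begin{theorem}\label{thm:general}
Fix $\epsilon\in(0,1)$. Algorithm BRA is $(1-\epsilon)$-competitive, for arbitrary concave returns, if $L\ge27/\epsilon^2$. In particular, this holds if
\begin{equation}\label{ours}
n\ge\frac{27\,m}{\epsilon^2\,\bar b}.
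\end{equation}
Conversely, there are absolute constants $c,C>0$ with the following property. For all $m\ge2$, $0<\beta\le1/15$ and $n\ge Cm/\beta$, there are returns for which no algorithm has a ratio above $1-c\sqrt{m/(n\beta)}$ on the instances with $\bar b\ge\beta$.
\end{theorem}

Compared with (\ref{cw}), condition (\ref{ours}) saves a factor $m/\epsilon$. It also drops the logarithms, the term in $\bar b^{-2}$ and the factor $F(M,\eta)$. The condition on $L$ does not involve $m$ at all. For example, if each keyword has at most $d$ positive bids, then $L\ge n\bar b/d$, so $d$ can replace $m$ in (\ref{ours}).

The running example of \citet{CW} is $M_i(x)=x^p$. For these returns we determine the optimal loss, including its constant.

\begin{theorem}\label{thm:power}
Fix $m\ge2$ and $p,\beta\in(0,1)$, and let $M_i(x)=x^p$ for all $i$. Let $c_n^*$ be the supremum of the competitive ratios of online algorithms on the instances with $n$ keywords and $\bar b\ge\beta$. Then, as $n\to\infty$,
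\[
1-c_n^*=(1+o(1))\,\frac{p(1-p)(m-1)}{8\beta}\cdot\frac{\ln n}{n}.
\]
Algorithm RA attains this bound without knowing $\beta$.
\end{theorem}

Thus the horizon needed for a ratio of $1-\epsilon$ is asymptotic to $\frac{p(1-p)(m-1)}{8\beta}\,\epsilon^{-1}\ln(1/\epsilon)$, whereas (\ref{cw}) asks for order $\epsilon^{-3}\log(1/\epsilon)$. Proposition \ref{prop:finite} below adds a bound of order $\ln L/L$ on the loss that is uniform in $m$ and $n$.

Several later papers bear on this problem. \citet{AD} treat general Lipschitz concave objectives in random order. In our notation their additive loss is $O(\sqrt{n\log m}\,\sum_iM_i'(0))$, which gives no ratio for returns such as $x^p$ or $1-e^{-x}$. Their faster rates require a smooth objective. \citet{KRTV} obtain the optimal rate for packing linear programs. Their result applies to piecewise linear returns, but it needs long pieces, and a bound on $\bar b$ does not provide them. \citet{HKPS} maximize the minimum load under the condition $L=\Omega(\log m/\epsilon^2)$, and show that this objective forces a dependence on $\log m$.

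Fast rates have mostly been studied for i.i.d.\ arrivals. \citet{MCTX} prove logarithmic regret for regularized allocation under growth conditions on the dual problem. The work closest to Theorem \ref{thm:power} concerns generalized-mean welfare, which for $0<p<1$ is an increasing function of $\sum_iu_i^p$. \citet{BX} obtain average regret $O(1/n)$ when the distribution is known, and \citet{YKK} obtain $\widetilde O(1/n)$ with a greedy algorithm when it is unknown. Theorem \ref{thm:power} holds in the more general random permutation model, shows that one logarithm is necessary and sufficient there, and identifies its coefficient.

Our basic algorithm is the primal rule of \citet{KRTV}: solve a scaled copy of the observed problem and round the allocation of the newest keyword. The idea of analyzing it backward in time is also theirs. We add two ideas. For power returns, the loss at time $t$ is approximately a derivative in $t$, plus a multiple of $1/t$, minus a square. The derivative telescopes, and this gives the constant $1/8$ however degenerate the instance is. For general returns the basic rule fails. We repair it by stretching each return function so that it asks for a safety stock, and we pay for the stock with a small share of the allocation that defines $L$.

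Section \ref{sec:ra} presents the re-solving algorithm and analyzes it for power returns. Section \ref{sec:bra} presents the buffered version for general returns. Section \ref{sec:lower} proves the two lower bounds, and Section \ref{sec:conclusion} concludes. The Appendix states the standard tools we use and proves the technical lemmas. Throughout, $|\cdot|$ is the Euclidean norm and $y_+=\max\{y,0\}$.

\section{Re-Solving Algorithm}\label{sec:ra}

Let $S_t$ be the set of the first $t$ keywords to arrive. The partial problem at time $t$ is
\[
\begin{array}{rlll}
(\mathbf P_t) & \text{maximize}_{x,u} & \sum_{i=1}^mM_i(u_i)\\
&\text{s.t.} & u_i=\frac nt\sum_{j\in S_t}b_{ij}x_{ij}, & \forall i\\
&& \sum_{i=1}^mx_{ij}\le1, & \forall j\in S_t\\
&& x_{ij}\ge0, & \forall i,\ \forall j\in S_t.
\end{array}
\]
We choose an optimal solution $(x^t,u^t)$ that depends on $S_t$ but not on the order within $S_t$. For instance, one can sort the bid vectors, apply a fixed selection rule, and average the solution over identical keywords.

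\begin{algorithm}[H]
\caption{Re-Solving Algorithm (RA)}
For $t=1,\dots,n$:
\begin{enumerate}
\item Observe the $t$th keyword $j$ and compute $(x^t,u^t)$.
\item Give $j$ to bidder $i$ with probability $x^t_{ij}$, using a fresh coin. With the remaining probability, discard it.
\end{enumerate}
\end{algorithm}

At time $t$ the algorithm behaves as if the final loads should be $u^t$. Its actual loads $U$ should therefore be close to the average plan $A=\frac1n\sum_tu^t$. The first lemma makes this precise. The second compares a fixed allocation with its restriction to the sample. Both are proved in the Appendix.

\begin{lemma}\label{lem:track}
Whatever concave objective is used in $(\mathbf P_t)$, the following hold for every $i$:
\begin{enumerate}
\item[(a)] $\E U_i=\E A_i$ and $\E(U_i-A_i)^2\le\E A_i$;
\item[(b)] $\E\big(\frac{A_i}{1+\gamma}-U_i\big)_+\le\frac1{e\gamma}$ for every $\gamma>0$;
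\item[(c)] $\E(\sqrt{U_i}-\sqrt{A_i})^2\le\frac14+2\ln(1+\E A_i)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $(x,w)$ be a fixed feasible solution of (\ref{offline}), and let $\hat w_i^t=\frac nt\sum_{j\in S_t}b_{ij}x_{ij}$. Then $\hat w^t$ is a feasible load vector of $(\mathbf P_t)$, and for all $i$ and $\gamma>0$,
\[
\E\hat w^t_i=w_i,\qquad\operatorname{Var}\hat w^t_i\le\frac nt\,w_i,\qquad\E\Big(\frac{w_i}{1+\gamma}-\hat w^t_i\Big)_+\le\frac{n}{te\gamma}.
\]
\end{lemma}

We first prove a guarantee that holds for any number of bidders.

\begin{proposition}\label{prop:finite}
Let $M_i(x)=a_ix^{p_i}$ with $a_i>0$ and $p_i\in[r,1-r]$, where $0<r\le1/2$. If $L\ge1$, then the RA has competitive ratio at least
\[
1-\frac{4\,(1+\ln 2L)}{r^2L}.
\]
\end{proposition}

We need some notation. Let $(x^*,u^*)$ be optimal for (\ref{offline}), with $\sum_ix^*_{ij}=1$ for all $j$. Let $\hat u^t$ be its sample load vector, as in Lemma \ref{lem:sample}. Since $L>0$ and $M_i'(0+)=\infty$, every $u_i^*$ is positive. Put
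\[
\lambda_i=M_i'(u_i^*),\qquad Y=\lambda\cdot u^*=\sum_ip_iM_i(u_i^*)\le\OPT.
\]
By optimality, $u^*$ maximizes $\lambda\cdot u$ over the feasible loads. Hence $x^*$ gives each keyword $j$ only to bidders that maximize $\lambda_ib_{ij}$. Comparing $x^*$ with the allocation that defines $L$, and with giving everything to bidder $i$, we get
\begin{equation}\label{prices}
\sum_i\lambda_i\le\frac YL,\qquad\lambda_i\le\frac Y{n\bar b}.
\end{equation}
We split the loss into a curvature part and a linear part:
\[
D(w)=\sum_i\big[M_i(u_i^*)+\lambda_i(w_i-u_i^*)-M_i(w_i)\big],\qquad\ell_t=\lambda\cdot(\hat u^t-u^t).
\]
The function $D$ is convex and nonnegative. Among the feasible loads of $(\mathbf P_t)$, the vector $\hat u^t$ maximizes $\lambda\cdot u$ and the vector $u^t$ maximizes $\sum_iM_i(u_i)$. Therefore
\begin{equation}\label{basic}
\ell_t\ge0,\qquad\ell_t+D(u^t)\le D(\hat u^t).
\end{equation}
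Since $\E U=\E A$ and $\E\hat u^t=u^*$, we also have the identity
\begin{equation}\label{split}
\OPT-\E\sum_iM_i(U_i)=\frac1n\sum_{t=1}^n\E\ell_t+\E D(U).
\end{equation}
Finally, define the metric $d$ by $d(w,w')^2=\sum_i\frac{\lambda_i}{p_i}\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2$. We have $M_i(u_i^*)=\lambda_iu_i^*/p_i$, so inequality (\ref{young}) in the Appendix gives
\begin{equation}\label{hellinger}
r\,d(w,u^*)^2\le D(w)\le d(w,u^*)^2\qquad\text{for all }w\ge0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
By (\ref{hellinger}), the triangle inequality and the convexity of $D$,
\[
D(U)\le2d(A,u^*)^2+2d(U,A)^2\le\frac2{rn}\sum_tD(u^t)+2d(U,A)^2.
\]
By (\ref{basic}), the loss (\ref{split}) is then at most
\begin{equation}\label{twoterms}
\frac2{rn}\sum_t\E D(\hat u^t)+2\,\E d(U,A)^2.
\end{equation}
Lemma \ref{lem:sample} gives $\E(\sqrt{\hat u_i^t}-\sqrt{u_i^*})^2\le\min\{2u_i^*,n/t\}$. Together with (\ref{prices}) and (\ref{hellinger}), this yields
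\[
\frac1n\sum_t\E D(\hat u^t)\le\frac Yr\int_0^1\min\Big\{2,\frac1{sL}\Big\}\,ds=\frac{Y(1+\ln2L)}{rL}.
\]
For the second term, note that $\lambda\cdot\E A\le Y$ because $\ell_t\ge0$. Also $\ln(1+a)\le\ln L+a/L$ for $a\ge0$ and $L\ge1$. By Lemma \ref{lem:track}(c) and (\ref{prices}),
\[
\E d(U,A)^2\le\frac1r\sum_i\lambda_i\Big(\frac14+2\ln L+\frac{2\,\E A_i}L\Big)\le\frac{2Y(1+\ln2L)}{rL}.
\]
Substitute both bounds into (\ref{twoterms}), and use $2/r^2+4/r\le4/r^2$ and $Y\le\OPT$.
\end{proof}

We now turn to the exact constant. The next proposition is the algorithmic half of Theorem \ref{thm:power}.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem \ref{thm:power}, the RA has competitive ratio at least
$1-(1+o(1))\frac{p(1-p)(m-1)}{8\beta}\frac{\ln n}n$, uniformly over the instances with $\bar b\ge\beta$.
\end{proposition}

For the rest of this section we use \emph{rescaled units}: all loads are divided by $n$, and the objective is $f(w)=\sum_iw_i^p/p$. By homogeneity this changes neither the algorithm nor the ratio. We keep the same symbols for the rescaled quantities, and write $q=1-p$. Constants $C$ and asymptotic notation depend only on $m$, $p$ and $\beta$.

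All loads now lie in $[0,1]^m$. Relations (\ref{basic})--(\ref{hellinger}) still hold, with $r=\min\{p,q\}$, and
\begin{equation}\label{rescaled}
\lambda_i=(u_i^*)^{-q}\le Y/\beta,\qquad Y=p\,\OPT\le m.
\end{equation}
Hence $u_i^*$, $\lambda_i$ and $\OPT$ lie between two positive constants. By (\ref{hellinger}), $D(w)$ is within constant factors of $|w-u^*|^2$ on $[0,1]^m$. Put $\Delta_t=\hat u^t-u^*$. Then Lemma \ref{lem:sample} and (\ref{basic}) give
\begin{equation}\label{crude}
\E|\Delta_t|^2\le m/t,\qquad|u^t-u^*|\le C|\Delta_t|,\qquad0\le\ell_t\le C|\Delta_t|^2.
\end{equation}
By Minkowski's inequality, $\E|A-u^*|^2\le C(\frac1n\sum_tt^{-1/2})^2=O(1/n)$. Lemma \ref{lem:track}(a) gives $\E|U-A|^2\le m/n$. Therefore
\begin{equation}\label{curv}
\E D(U)=O(1/n),
\end{equation}
and only the terms $\ell_t$ in (\ref{split}) matter.

To describe them we introduce local coordinates for the prices. Let
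\[
H=-\nabla^2f(u^*)=\operatorname{diag}(q\lambda_i/u_i^*),\qquad\zeta=H^{-1/2}\lambda,\qquad\xi_t=H^{1/2}\Delta_t,
\]
and let $P$ be the orthogonal projection onto $\zeta^\perp$. Write $v_j=(b_{ij}x^*_{ij})_{i=1}^m$. For $\mu,z,y\in\R^m$ define
\begin{align*}
\psi_j(\mu)&=\max_ib_{ij}\mu_i-v_j\cdot\mu, &
\phi(z)&=\frac1n\sum_{j=1}^n\psi_j(\lambda-H^{1/2}Pz),\\
g(y)&=\max_z\Big\{y\cdot z-\tfrac12|z|^2-\phi(z)\Big\}, &
h(y)&=g(y)-\tfrac12|\nabla g(y)|^2.
\end{align*}
Each $\psi_j$ is convex, positively homogeneous and nonnegative, and $\psi_j(\lambda)=0$. So $\phi$ is convex and nonnegative with $\phi(0)=0$. It may have any number of kinks near $0$.

The function $g$ is the conjugate of a $1$-strongly convex function. It is therefore differentiable, $\nabla g(y)$ is the maximizer in its definition, and $\nabla g$ is $1$-Lipschitz. Moreover $0\le g(y)\le\frac12|y|^2$ and $\nabla g(0)=0$. Since $\phi(z)$ depends only on $Pz$, we have $g(y)=g(Py)+\frac12|y-Py|^2$. These facts imply
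\begin{equation}\label{hprops}
h(y)=h(Py),\qquad|h(y)-h(y')|\le2(|y|+|y'|)\,|y-y'|.
\end{equation}
The next lemma, proved in the Appendix, says that $h$ captures the linear loss.

\begin{lemma}\label{lem:local}
As $t\to\infty$, we have $\E\ell_t=\E h(\xi_t)+o(1/t)$, uniformly over $n\ge t$ and over the instances with $\bar b\ge\beta$.
\end{lemma}

We do not bound $h$ one time step at a time. The constant $1/8$ appears when the time steps are added up.

\begin{lemma}\label{lem:telescope}
For all $y\in\R^m$ and $0<t_1<t_2$,
\[
\int_{t_1}^{t_2}h(y/\sqrt s)\,ds\le|y|^2\Big(\frac18\ln\frac{t_2}{t_1}+\frac12\Big).
\]
\end{lemma}
\begin{proof}
Put $y_s=y/\sqrt s$. Then $\frac d{ds}[s\,g(y_s)]=g(y_s)-\frac12y_s\cdot\nabla g(y_s)$. Completing the square gives
\[
h(y_s)=\frac d{ds}\big[s\,g(y_s)\big]+\frac{|y|^2}{8s}-\frac12\Big|\nabla g(y_s)-\frac{y_s}2\Big|^2.
\]
Drop the last term, integrate, and use $0\le s\,g(y_s)\le|y|^2/2$.
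\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The vectors $PH^{1/2}v_j$ are uniformly bounded. Their average over $j$ is $PH^{1/2}u^*=qP\zeta=0$, and their average over $S_t$ is $P\xi_t$. Let $\Sigma$ be their covariance matrix, and let $e_i$ be the $i$th unit vector. By Jensen's inequality, $b_{ij}^2\le b_{ij}$, (\ref{rescaled}) and $\tr P=m-1$,
\begin{equation}\label{trace}
\tr\Sigma\le\frac1n\sum_{i,j}x^*_{ij}b_{ij}^2\,|PH^{1/2}e_i|^2\le\sum_iu_i^*H_{ii}P_{ii}=q\sum_i\lambda_iP_{ii}\le\frac{pq(m-1)}\beta\,\OPT.
\end{equation}

Let $X\sim N(0,\Sigma)$, and let $T$ be the set of integers in $[\ln n,\,n/\ln n]$. We claim that $\sqrt t\,P\xi_t$ and $X$ can be coupled so that $\E|\sqrt t\,P\xi_t-X|^2=o(1)$ as $n\to\infty$, uniformly over $t\in T$ and over the instances. Otherwise, take a sequence of counterexamples along which $\Sigma$ converges to some $\Sigma_0$. By the central limit theorem for finite populations, both vectors converge in law to $N(0,\Sigma_0)$. Their second moments converge as well, because the covariance of $\sqrt t\,P\xi_t$ is $\frac{n-t}{n-1}\Sigma$. Both therefore converge in the quadratic Wasserstein distance, which is a contradiction.

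By this claim, (\ref{hprops}) and Lemma \ref{lem:local}, we have $\E\ell_t=\E h(X/\sqrt t)+o(1/t)$ uniformly for $t\in T$. By (\ref{hprops}) again, $|h(X/\sqrt t)-h(X/\sqrt s)|\le C|X|^2/t^2$ for $s\in[t,t+1]$. So we may replace the sum over $T$ by an integral, and Lemma \ref{lem:telescope} gives
\[
\sum_{t\in T}\E\ell_t\le\frac{\tr\Sigma}8\ln n+o(\ln n).
\]
By (\ref{crude}), the times outside $T$ contribute $O(\ln\ln n)$. The proposition now follows from (\ref{split}), (\ref{curv}) and (\ref{trace}), since $\OPT$ is bounded below.
\end{proof}

\section{Buffered Re-Solving Algorithm}\label{sec:bra}

For general returns the RA is not near-optimal, however large $n$ is. Take $M_1(x)=\min\{x,1\}$ and $M_2(x)=x/n^2$, with all bids equal to $1$. The RA gives each keyword to bidder 1 with probability $1/n$, so its ratio tends to $1-1/e$. The plan for bidder 1 is correct on average, but it leaves no margin for error. In this section we build such a margin into the objective.

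It is standard that a concave return is a mixture of budgets. Let $\nu_i$ be the measure on $(0,\infty]$ for which $\nu_i((y,\infty])$ is the right derivative of $M_i$ at $y$. By Tonelli's theorem,
\[
M_i(x)=\int\min\{x,B\}\,d\nu_i(B).
\]
Fix $K>0$. For $\tau>0$ define the \emph{buffered return}
\begin{equation}\label{buffer}
M_i^\tau(x)=\int\min\Big\{\frac x{1+\tau k_B},\,B\Big\}\,d\nu_i(B),\qquad k_B=\frac K{\min\{B,K\}}.
\end{equation}
This function is again continuous, nondecreasing and concave. A budget $B\le K$ is now filled at load $B+\tau K$, and a budget $B\ge K$ at load $(1+\tau)B$. Note also that
\begin{equation}\label{kB}
\int k_B^{-1}\,d\nu_i(B)=M_i(K)/K.
\end{equation}

\begin{algorithm}[H]
\caption{Buffered Re-Solving Algorithm (BRA)}
\begin{enumerate}
\item Set $K=27/\epsilon^2$ and $\theta=1/\sqrt{2eK}$.
\item Run the RA with $M_i^\theta$ in place of $M_i$ in every problem $(\mathbf P_t)$.
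\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:bra}
If $L\ge K$, then the BRA is $(1-12\theta)$-competitive.
\end{proposition}

Since $(12\theta)^2=72/(eK)<27/K=\epsilon^2$, this gives the first part of Theorem \ref{thm:general}. The proof uses two lemmas. The first shows that a buffer costs little.

\begin{lemma}\label{lem:cost}
If $L\ge K$, then for every $\tau>0$ there is a feasible load vector $w$ of (\ref{offline}) with $\sum_iM_i^\tau(w_i)\ge(1-2\tau)\OPT$.
\end{lemma}
\begin{proof}
Let $u^*$ be an optimal load vector, and let $u'$ be a feasible one with all entries at least $K$. The convex combination $w=((1+\tau)u^*+\tau u')/(1+2\tau)$ is feasible. Checking the cases $B\le K$ and $B>K$ separately, we find
\[
(1+2\tau)w_i\ge(1+\tau)u_i^*+\tau K\ge(1+\tau k_B)\min\{u_i^*,B\}.
\]
So the integrand of $M_i^\tau(w_i)$ is at least $\min\{u_i^*,B\}/(1+2\tau)$. Integrate and sum over $i$.
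\end{proof}

The second lemma shows that a buffer absorbs both the error of the allocation and the error of the sample.

\begin{lemma}\label{lem:absorb}
For every $i$,
\begin{equation}\label{absorb1}
\E M_i(U_i)\ge\E M_i^\theta(A_i)-\frac{M_i(K)}{e\theta K}.
\end{equation}
Moreover, for $w$ and $\hat w^t$ as in Lemma \ref{lem:sample} and every $\tau>0$,
\begin{equation}\label{absorb2}
\E M_i^\theta(\hat w_i^t)\ge M_i^{\theta+\tau}(w_i)-\frac nt\cdot\frac{M_i(K)}{e\tau K}.
\end{equation}
\end{lemma}
\begin{proof}
We use the inequality $\min\{y,B\}\ge\min\{y',B\}-(y'-y)_+$. By Lemma \ref{lem:track}(b) with $\gamma=\theta k_B$,
\[
\E\min\{U_i,B\}\ge\E\min\Big\{\frac{A_i}{1+\theta k_B},B\Big\}-\frac1{e\theta k_B}.
\]
Integrating against $\nu_i$ and using (\ref{kB}) gives (\ref{absorb1}). Next apply Lemma \ref{lem:sample} with $\gamma=\tau k_B/(1+\theta k_B)$, and divide by $1+\theta k_B$. The result is
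\[
\E\Big(\frac{w_i}{1+(\theta+\tau)k_B}-\frac{\hat w_i^t}{1+\theta k_B}\Big)_+\le\frac n{te\tau k_B}.
\]
The same integration gives (\ref{absorb2}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bra}]
Since $L\ge K$, we have $\sum_iM_i(K)\le\OPT$. By the choice of $\theta$, we have $1/(e\theta K)=2\theta$. Fix $t$, put $\tau=\theta\sqrt{n/t}$, and let $w$ be given by Lemma \ref{lem:cost} for the parameter $\theta+\tau$. Then $n/(te\tau K)=2\tau$. The optimality of $u^t$ and (\ref{absorb2}) yield
\[
\E\sum_iM_i^\theta(u_i^t)\ge\E\sum_iM_i^\theta(\hat w_i^t)\ge\Big(1-2\theta-4\theta\sqrt{n/t}\Big)\OPT.
\]
Now average over $t$. By concavity and $\frac1n\sum_t\sqrt{n/t}\le2$, we get $\E\sum_iM_i^\theta(A_i)\ge(1-10\theta)\OPT$. By (\ref{absorb1}), passing to the actual loads and the true returns costs at most a further $2\theta\,\OPT$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

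Both lower bounds charge the algorithm for each keyword that it allocates against the optimal prices. Let $\lambda_i$ be a supergradient of $M_i$ at a point $u_i$. By concavity, every allocation $x$, with loads $U$, satisfies
\begin{equation}\label{linear}
\sum_iM_i(U_i)\le\sum_i\big(M_i(u_i)-\lambda_iu_i\big)+\sum_j\max_i\lambda_ib_{ij}-\sum_j\loss_j,
\end{equation}
where $\loss_j=\max_i\lambda_ib_{ij}-\sum_i\lambda_ib_{ij}x_{ij}$. These losses are nonnegative when $\lambda\ge0$.

We begin with the second part of Theorem \ref{thm:general}. The construction adapts the square-root obstruction for selection under a budget \citep{Kleinberg,AWY}, so that every bidder has a large average bid.

\begin{proposition}\label{prop:lowergeneral}
There are absolute constants $c,C>0$ such that the following holds for $m\ge2$, $0<\beta\le1/15$ and $n\ge Cm/\beta$. For a suitable $B$ and $M_i(x)=\min\{x,B\}$, no algorithm has a ratio above $1-c\sqrt{m/(n\beta)}$ on the instances with $\bar b\ge\beta$.
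\end{proposition}
\begin{proof}
Let $k=\lfloor m/2\rfloor$, $B=\lceil9n\beta/(2k)\rceil$ and $R=\lfloor\sqrt B\rfloor$. Form $k$ disjoint pairs of bidders. Each pair has its own group of $2B$ \emph{regular} and $R$ \emph{medium} keywords. The bids on this group are as follows.
\begin{itemize}
\item The first bidder of the pair bids $1$.
\item The second bidder bids $2/9$ on each medium keyword. On each regular keyword it bids $1/9$ or $1/3$, according to an independent fair coin.
\item Every other bidder bids $1/9$.
\end{itemize}
For $C\ge1$ there are at most $3kB\le15n\beta\le n$ such keywords. We pad the instance with keywords on which all bids are zero. Every realization has $\bar b\ge2kB/(9n)\ge\beta$ and $\OPT\le mB$.

In each group, give the first bidder the $B$ keywords on which the second bids least, and give the rest to the second. The load of the second is at most $B$. Let the price of the first bidder be the $B$th smallest bid of the second on the group. Let the price of each second or unpaired bidder be $1$. These prices are supergradients at the resulting loads, and each keyword goes to a maximizer of $\lambda_ib_{ij}$. By (\ref{linear}), this allocation is optimal, and any allocation falls short of $\OPT$ by at least $\sum_j\loss_j$.

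Fix a medium keyword $j$. Let $N$ be the number of regular keywords in its group on which the second bidder bids $1/9$. If $N\ge B$, the price of the first bidder is $1/9$, and any part of $j$ not given to the second bidder loses at least $1/9$ per unit. If $N<B-R$, that price is $1/3$, and any part not given to the first bidder loses at least $1/9$ per unit. These two parts have total size at least $1$.

With probability at least $1/2$, at most $B$ regular keywords of the group precede $j$. Given their number, Chebyshev's inequality shows that their contribution to $N$ is within $\sqrt B$ of its mean with probability at least $3/4$. Condition on any history with these two properties. Between $B$ and $2B$ coins of the group are still unseen. If $C$ is large, then so is $B$. The central limit theorem then shows that each of the events $N\ge B$ and $N<B-R$ has conditional probability at least an absolute constant $c_0>0$. Hence $\E\loss_j\ge\frac38\cdot\frac{c_0}9$.

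There are $kR$ medium keywords. On some realization the relative loss is therefore at least $c_0kR/(24mB)$. The claim follows from $k\ge m/3$, $R\ge\sqrt B/2$ and $B\le15n\beta/m$.
\end{proof}

The function $\min\{x,B\}$ is a uniform limit of smooth, strictly increasing concave returns. The same bound, with a smaller $c$, therefore holds under the differentiability assumption of \citet{CW}.

Next we complete the proof of Theorem \ref{thm:power}. We reduce allocation to the estimation of prices and apply the van Trees inequality, a method used in dynamic pricing by \citet{KZ}, among others. The instance is tuned so that, to first order, the square dropped in Lemma \ref{lem:telescope} vanishes.

\begin{proposition}\label{prop:lowerpower}
In the setting of Theorem \ref{thm:power},
$\displaystyle\liminf_{n\to\infty}\frac n{\ln n}(1-c_n^*)\ge\frac{p(1-p)(m-1)}{8\beta}$.
\end{proposition}
\begin{proof}
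We use the rescaled units of Section \ref{sec:ra}, in which the sums over $j$ in (\ref{linear}) are divided by $n$. Fix $\alpha\in(\beta,1)$, then a small $\gamma>0$, then a small $\delta\in(0,\gamma/5)$. Put
\[
u_0=\alpha/m,\qquad\lambda_0=u_0^{-q},\qquad\kappa=e^\gamma u_0/(qm).
\]
The hidden parameter is a vector $y\in\R^m$ with $\sum_iy_i=0$ and $|y|\le\delta$. Define $u_i(y)=u_0e^{-y_i/q}$ and $\lambda_i(y)=\lambda_0e^{y_i}$, so that $\lambda(y)=\nabla f(u(y))$. Given $y$, the keywords are i.i.d.\ and of three kinds.
\begin{itemize}
\item A \emph{contested} keyword $(i,k,s)$ has $i<k$ and $s\in[-\gamma,\gamma]$. Bidder $i$ bids $e^{-\gamma+s/2}$, bidder $k$ bids $e^{-\gamma-s/2}$, and the others bid $e^{-2\gamma}$. For each pair $(i,k)$, these keywords have density $\kappa$ in $s$.
\item A \emph{favorite} keyword of bidder $i$ has bid $1$ from $i$ and $e^{-2\gamma}$ from the others. Its probability is
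\begin{equation}\label{pi}
\pi_i(y)=u_i(y)-\kappa\sum_{k\ne i}\int_{y_k-y_i}^\gamma e^{-\gamma+s/2}\,ds.
\end{equation}
\item With the remaining probability $\pi_0(y)$, all bids are zero.
\end{itemize}
We have $\pi_i(y)=u_0+O(\gamma)$ for $i\ge1$, and $\pi_0(y)=1-\alpha+O(\gamma)$. For small $\gamma$ these probabilities are positive, and every bidder's mean bid exceeds $\beta$ by a constant. So $\bar b\ge\beta$ except with probability exponentially small in $n$.

At the prices $\lambda(y)$, the maximizer of $\lambda_ib_{ij}$ on a favorite keyword is its own bidder. On a contested keyword both contestants beat all other bidders, because any two coordinates of $y$ differ by less than $\gamma/2$. Bidder $i$ beats bidder $k$ exactly when $s>\tau_{ik}:=y_k-y_i$. By (\ref{pi}), giving each keyword to its maximizer produces loads with mean $u(y)$ and variances at most $1/n$. Inequalities (\ref{young}) and (\ref{linear}) now give
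\begin{equation}\label{fluid}
f(u(y))-O(1/n)\le\E[\OPT\mid y]\le f(u(y)).
\end{equation}
Draw $y$ from a smooth prior density that is supported in the interior of its $(m-1)$-dimensional ball and has finite Fisher information $J$. By (\ref{linear}) and (\ref{fluid}), every algorithm satisfies
\begin{equation}\label{regretloss}
\E[\OPT-f(U)]\ge\frac1n\sum_{t=0}^{n-1}\E\loss_{t+1}-O(1/n),
\end{equation}
where keywords are numbered by arrival time and losses are taken at the prices $\lambda(y)$.

We now bound the loss of one step. Condition on the first $t$ keywords and on the algorithm's coins. Let $\hat y$ be the posterior mean of $y$, and put $\hat\tau_{ik}=\hat y_k-\hat y_i$. If the next keyword is $(i,k,s)$, let $\chi(s)$ be the fraction of it given to $i$. The gap between the two contestants is
\[
\lambda_0e^{-\gamma}\big|e^{y_i+s/2}-e^{y_k-s/2}\big|=2\lambda_0e^{-\gamma+(y_i+y_k)/2}\sinh\frac{|s-\tau_{ik}|}2\ge\lambda_0e^{-\gamma-\delta}|s-\tau_{ik}|.
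\]
The density $\kappa$ does not depend on $y$. So the pair $(i,k)$ contributes at least
\[
\kappa\lambda_0e^{-\gamma-\delta}\int_{-\gamma}^\gamma\E\big[(s-\tau_{ik})_+(1-\chi(s))+(\tau_{ik}-s)_+\chi(s)\big]\,ds
\]
to the conditional loss, where the expectation is over the posterior. The coefficient of $\chi(s)$ is $\hat\tau_{ik}-s$. The integral is therefore smallest for $\chi(s)=\mathbf 1\{s>\hat\tau_{ik}\}$, and then it equals $\frac12\E(\tau_{ik}-\hat\tau_{ik})^2$. Since $\sum_{i<k}(\tau_{ik}-\hat\tau_{ik})^2=m|y-\hat y|^2$, we obtain
\begin{equation}\label{onestep}
\E\loss_{t+1}\ge\frac{\lambda_0u_0e^{-\delta}}{2q}\,\E|y-\hat y|^2\ge\frac{\lambda_0u_0e^{-\delta}}{2q}\cdot\frac{(m-1)^2}{t\bar I+J}.
\end{equation}
The last step is the van Trees inequality. Here $\bar I$ is the prior mean of $I(y)=\sum_{i=0}^m|\nabla\pi_i(y)|^2/\pi_i(y)$, the trace of the Fisher information of one keyword. Gradients are taken within the hyperplane $\sum_iy_i=0$.

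On this hyperplane, (\ref{pi}) gives $\pi_i(y)=\pi_1(0)-(2u_0/q)y_i+O(|y|^2)$ for $i\ge1$. In particular $\nabla\pi_0(0)=0$. Hence, as $\delta\to0$,
\[
\bar I\to I(0)=\frac{4u_0^2(m-1)}{q^2\pi_1(0)},\qquad\E f(u(y))\to\frac{\lambda_0\alpha}p.
\]

Conditional on its multiset of values, an i.i.d.\ sequence is in uniformly random order. By (\ref{fluid}), an algorithm that is $c$-competitive whenever $\bar b\ge\beta$ therefore has
\[
\E[\OPT-f(U)]\le(1-c)\,\E f(u(y))+o(1/n).
\]
Combine this with (\ref{regretloss}) and (\ref{onestep}). Letting $n\to\infty$ and then $\delta\to0$, we get
\[
\liminf_{n\to\infty}\frac n{\ln n}(1-c_n^*)\ge\frac p{\lambda_0\alpha}\cdot\frac{\lambda_0u_0}{2q}\cdot\frac{(m-1)^2}{I(0)}=\frac{pq(m-1)}{8\alpha}\cdot\frac{\pi_1(0)}{u_0}.
\]
Finally let $\gamma\to0$, so that $\pi_1(0)\to u_0$, and then let $\alpha\to\beta$.
\end{proof}

Theorem \ref{thm:general} follows from Propositions \ref{prop:bra} and \ref{prop:lowergeneral}. Theorem \ref{thm:power} follows from Propositions \ref{prop:sharp} and \ref{prop:lowerpower}.

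\section{Conclusion}\label{sec:conclusion}

We have determined how many arrivals online matching with concave returns needs in random order. For arbitrary returns the answer is $\Theta(m/(\epsilon^2\bar b))$. For the returns $x^p$ it is of order $\epsilon^{-1}\ln(1/\epsilon)$, with an explicit leading constant. Our algorithms are randomized and solve one convex program per arrival, while the algorithm of \citet{CW} solves only $O(\log(1/\epsilon))$ programs. We leave open whether so few programs can give the same guarantees, and what the best constant in (\ref{ours}) is.

\begin{thebibliography}{99}\small
\bibitem[Agrawal and Devanur(2015)]{AD} Agrawal, S., N. R. Devanur. 2015. Fast algorithms for online stochastic convex programming. \emph{Proc. SODA}. arXiv:1410.7596.
\bibitem[Agrawal et~al.(2014)]{AWY} Agrawal, S., Z. Wang, Y. Ye. 2014. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research} 62(4) 876--890.
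\bibitem[Balseiro and Xia(2022)]{BX} Balseiro, S. R., S. Xia. 2022. Uniformly bounded regret in dynamic fair allocation. Preprint.
\bibitem[Chen and Wang(2013)]{CW} Chen, X. A., Z. Wang. 2013. A dynamic learning algorithm for online matching problems with concave returns. arXiv:1307.5934.
\bibitem[Devanur and Hayes(2009)]{DH} Devanur, N. R., T. P. Hayes. 2009. The Adwords problem: Online keyword matching with budgeted bidders under random permutations. \emph{Proc. EC}.
\bibitem[Devanur and Jain(2012)]{DJ} Devanur, N. R., K. Jain. 2012. Online matching with concave returns. \emph{Proc. STOC}.
\bibitem[Gill and Levit(1995)]{GL} Gill, R. D., B. Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 59--79.
\bibitem[H\'ajek(1960)]{Hajek} H\'ajek, J. 1960. Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5 361--374.
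\bibitem[Hajiaghayi et~al.(2022)]{HKPS} Hajiaghayi, M., M. Khani, D. Panigrahi, M. Springer. 2022. Online algorithms for the Santa Claus problem. arXiv:2210.07333.
\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 13--30.
\bibitem[Keskin and Zeevi(2014)]{KZ} Keskin, N. B., A. Zeevi. 2014. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research} 62(5) 1142--1167.
\bibitem[Kesselheim et~al.(2014)]{KRTV} Kesselheim, T., K. Radke, A. T\"onnis, B. V\"ocking. 2014. Primal beats dual on online packing LPs in the random-order model. \emph{Proc. STOC}. arXiv:1311.2578.
\bibitem[Kittaneh and Manasrah(2010)]{KM1} Kittaneh, F., Y. Manasrah. 2010. Improved Young and Heinz inequalities for matrices. \emph{J. Math. Anal. Appl.} 361 262--269.
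\bibitem[Kittaneh and Manasrah(2011)]{KM2} Kittaneh, F., Y. Manasrah. 2011. Reverse Young and Heinz inequalities for matrices. \emph{Linear Multilinear Algebra} 59 1031--1037.
\bibitem[Kleinberg(2005)]{Kleinberg} Kleinberg, R. 2005. A multiple-choice secretary algorithm with applications to online auctions. \emph{Proc. SODA}.
\bibitem[Li and Ye(2022)]{LY} Li, X., Y. Ye. 2022. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research} 70(5) 2948--2966.
\bibitem[Ma et~al.(2022)]{MCTX} Ma, W., Y. Cao, D. H. K. Tsang, D. Xia. 2022. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.
\bibitem[Yang et~al.(2026)]{YKK} Yang, Z., R. Kumar, C. Kroer. 2026. Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469.
\end{thebibliography}

\section*{Appendix}

We use four known facts.

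\begin{enumerate}
\item \emph{Sampling without replacement} \citep[Theorem 4]{Hoeffding}. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. In particular Bernstein's inequality applies. If the population lies in $[0,R]$ and has mean $a$, then the mean of $t$ samples differs from $a$ by more than $s$ with probability at most $2\exp\big(-ts^2/(2R(a+s))\big)$.

\item \emph{Central limit theorem for finite populations} \citep{Hajek}. Consider populations of $n$ uniformly bounded vectors in $\R^m$, with mean zero and with covariance tending to $\Sigma_0$. If $t\to\infty$ and $t/n\to0$, then $t^{-1/2}$ times the sum of $t$ samples without replacement converges in law to $N(0,\Sigma_0)$. The vector form follows from the scalar form by the Cram\'er--Wold device.

\item \emph{The van Trees inequality} \citep{GL}. Let $y\in\R^k$ have a smooth, compactly supported prior density $\varpi$ with $J=\int|\nabla\varpi|^2/\varpi<\infty$. Suppose we see $t$ i.i.d.\ observations from a regular parametric family whose Fisher information has trace $I(y)$. Then every estimator satisfies $\E|\hat y-y|^2\ge k^2/(t\,\E I(y)+J)$. Our family is regular, because it depends on $y$ only through finitely many smooth positive probabilities.

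\item \emph{Refined Young inequalities} \citep{KM1,KM2}. For $x\ge0$ and $0<p<1$,
\begin{equation}\label{young}
\min\{p,1-p\}(\sqrt x-1)^2\le1-p+px-x^p\le\max\{p,1-p\}(\sqrt x-1)^2.
\end{equation}
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:track}]
Fix $i$. We reveal the arrivals and the coins backward in time. Let $\mathcal F_k$ be generated by those of the last $k$ steps. For $t=n-k+1$, let $Z_k\in[0,1]$ be the load that bidder $i$ receives at time $t$, and put $a_k=u_i^t/n$.

The set $S_t$ is determined by $\mathcal F_{k-1}$. Hence so are $x^t$ and $a_k$, and $Z_k$ is $\mathcal F_k$-measurable. Given $\mathcal F_{k-1}$, the $t$th keyword is uniform on $S_t$. Therefore
\[
\E[Z_k\mid\mathcal F_{k-1}]=a_k,\qquad\operatorname{Var}(Z_k\mid\mathcal F_{k-1})\le a_k.
\]
Since $U_i=\sum_kZ_k$ and $A_i=\sum_ka_k$, part (a) follows.

For (b), convexity and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$ give
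\begin{equation}\label{mgf}
\E[e^{-\gamma Z_k}\mid\mathcal F_{k-1}]\le1-(1-e^{-\gamma})a_k\le e^{-\gamma a_k/(1+\gamma)}.
\end{equation}
Iterating, $W=A_i/(1+\gamma)-U_i$ satisfies $\E e^{\gamma W}\le1$. Now use $W_+\le e^{\gamma W}/(e\gamma)$.

For (c) we use a standard self-normalization argument. Put $G_k=\sum_{l\le k}(Z_l-a_l)$ and $V_k=1+\sum_{l\le k}a_l$. Since $V_k$ is $\mathcal F_{k-1}$-measurable,
\[
\E\Big[\frac{G_k^2}{V_k}\,\Big|\,\mathcal F_{k-1}\Big]\le\frac{G_{k-1}^2+a_k}{V_k}\le\frac{G_{k-1}^2}{V_{k-1}}+\ln\frac{V_k}{V_{k-1}}.
\]
Summing and applying Jensen's inequality gives $\E[G_n^2/V_n]\le\ln(1+\E A_i)$. If $A_i\ge1$, then $(\sqrt{U_i}-\sqrt{A_i})^2\le G_n^2/A_i$. If $A_i<1$, then $(\sqrt{U_i}-\sqrt{A_i})^2\le|G_n|\le\frac14+G_n^2$. In both cases the bound is at most $\frac14+2G_n^2/V_n$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
The restriction of $x$ to $S_t$ is feasible for $(\mathbf P_t)$ and has loads $\hat w^t$. The variable $\frac tn\hat w_i^t$ is a sum of $t$ samples without replacement from a population in $[0,1]$ with mean $w_i/n$. This gives its mean, and by the first fact its variance is at most $tw_i/n$. The same fact and the calculation (\ref{mgf}) show that $W=\frac tn\big(\frac{w_i}{1+\gamma}-\hat w_i^t\big)$ satisfies $\E e^{\gamma W}\le1$. As before, $\E W_+\le1/(e\gamma)$.
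\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
We expand the dual of $(\mathbf P_t)$ near $\lambda$. Local analysis of an empirical dual is also used by \citet{LY} and \citet{MCTX}. Here the curvature comes from $f$, so no assumption on the distribution of the bids is needed. Throughout, $t$ is large, and
\[
\rho=t^{-1/2}\ln t,\qquad\omega=t^{-1/5}.
\]

\emph{Step 1: the dual.} For $\mu>0$ let $f^\circ(\mu)=\sup_{w\ge0}\{f(w)-\mu\cdot w\}=\frac qp\sum_i\mu_i^{-p/q}$, and define
\[
\Gamma_t(\mu)=f^\circ(\mu)+\frac1t\sum_{j\in S_t}\max_ib_{ij}\mu_i=f^\circ(\mu)+\hat u^t\cdot\mu+\frac1t\sum_{j\in S_t}\psi_j(\mu).
\]
Then $\Gamma_t(\mu)\ge f(u^t)$ for all $\mu>0$. Suppose that $|\Delta_t|\le\rho$. By (\ref{crude}), $u^t=u^*+O(\rho)$ is positive. The optimality conditions of $(\mathbf P_t)$ then show that equality holds at $\mu^t=\nabla f(u^t)=\lambda+O(\rho)$. Since $\Gamma_t(\lambda)=f(u^*)+\lambda\cdot\Delta_t$, we obtain
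\begin{equation}\label{dualgap}
\Gamma_t(\lambda)-\Gamma_t(\mu^t)=\ell_t+D(u^t).
\end{equation}

\emph{Step 2: coordinates.} Define
\[
\mu(z)=\Big(1-\frac{\zeta\cdot z}{|\zeta|^2}\Big)(\lambda-H^{1/2}Pz)=\lambda-H^{1/2}z+O(|z|^2).
\]
Every $\mu$ near $\lambda$ equals $\mu(z)$ for some $z=O(|\mu-\lambda|)$. Indeed, take $z=(1-s)\zeta-PH^{-1/2}\mu/s$ with $s=\zeta\cdot H^{-1/2}\mu/|\zeta|^2$. Let $z_t$ correspond in this way to $\mu^t$, and let $z_0=\nabla g(\xi_t)$. There is a constant $C_1$ such that, whenever $|\Delta_t|\le\rho$, both points lie in the ball $\mathcal B=\{z:|z|\le C_1\rho\}$. Taylor expansion of $\nabla f$ gives $z_t=H^{1/2}(u^t-u^*)+O(\rho^2)$, and so
\begin{equation}\label{Dz}
D(u^t)=\tfrac12|z_t|^2+O(\rho^3).
\end{equation}

\emph{Step 3: concentration.} Let $\phi_t(z)=\frac1t\sum_{j\in S_t}\psi_j(\lambda-H^{1/2}Pz)$, whose mean is $\phi(z)$. Each summand is $C$-Lipschitz in $z$ and vanishes at $0$. So it lies in $[0,C\rho]$ for $z\in\mathcal B$. For a fixed $z\in\mathcal B$, Bernstein's inequality gives
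\[
\Pr\big(|\phi_t(z)-\phi(z)|>\omega(\phi(z)+\rho^2)\big)\le2\exp(-t\omega^2\rho/C)\le2\exp(-t^{1/10}/C).
\]
Take a union bound over a $t^{-2}$-net of $\mathcal B$ with $O(t^{2m})$ points, and extend to all of $\mathcal B$ by the Lipschitz property. Bernstein's inequality also gives $\Pr(|\Delta_t|>\rho)\le2m\exp(-(\ln t)^2/C)$. Hence, outside an event of probability $o(1/t)$,
\begin{equation}\label{good}
|\Delta_t|\le\rho\quad\text{and}\quad|\phi_t(z)-\phi(z)|\le C\omega(\phi(z)+\rho^2)\ \text{ for all }z\in\mathcal B.
\end{equation}

\emph{Step 4: comparing the maximizers.} Assume (\ref{good}), and put
\[
Q_t(z)=\Gamma_t(\lambda)-\Gamma_t(\mu(z)),\qquad Q(z)=\xi_t\cdot z-\tfrac12|z|^2-\phi(z).
\]
The point $z_t$ maximizes $Q_t$ on $\mathcal B$, and $z_0$ maximizes $Q$, with $Q(z_0)=g(\xi_t)$. We have $\nabla f^\circ(\lambda)=-u^*$ and $\nabla^2f^\circ(\lambda)=H^{-1}$. Taylor expansion and the homogeneity of $\psi_j$ give, for $z\in\mathcal B$,
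\[
Q_t(z)=\xi_t\cdot z-\tfrac12|z|^2-(1+O(\rho))\,\phi_t(z)+O(\rho^3).
\]
Since $\rho\le\omega$, it follows from (\ref{good}) that $|Q_t(z)-Q(z)|\le C\omega(\phi(z)+\rho^2)$ on $\mathcal B$.

From $Q(z_0)\ge Q(0)=0$ we get $\phi(z_0)=O(\rho^2)$. From $Q_t(z_t)\ge Q_t(0)=0$ we get $(1-C\omega)\phi(z_t)=O(\rho^2)$. So $Q_t$ and $Q$ differ by $O(\omega\rho^2)$ at both points. By the strong concavity of $Q$,
\[
Q(z_0)-O(\omega\rho^2)\le Q_t(z_0)\le Q_t(z_t)\le Q(z_0)-\tfrac12|z_t-z_0|^2+O(\omega\rho^2).
\]
Thus $Q_t(z_t)=g(\xi_t)+O(\omega\rho^2)$ and $|z_t-z_0|=O(\sqrt\omega\,\rho)$. By (\ref{dualgap}) and (\ref{Dz}),
\[
\ell_t=Q_t(z_t)-D(u^t)=g(\xi_t)-\tfrac12|z_0|^2+O(\sqrt\omega\,\rho^2)=h(\xi_t)+o(1/t).
\]
Both $\ell_t$ and $h(\xi_t)$ are always bounded by a constant. The event on which (\ref{good}) fails therefore contributes $o(1/t)$ to their expectations, and the lemma follows.
\end{proof}

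\end{document}
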